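# Identification of vaccine waning from differences between trial sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** The challenge effect of Janvin and Stensrud measures vaccine protection against a controlled exposure that follows a period of isolation. After the first time interval, a conventional trial only bounds it. Large trials, however, are run at many sites with different epidemics. We ask how the challenge effect is related to the efficacies seen at these sites. We assume a blinded trial, a binary and unconfounded exposure in each interval, and equal risks under challenge at all sites. The challenge effect in interval 2 then never lies strictly between two site-specific efficacies computed from incidence ratios. If exposure differs between sites only through an unknown prevalence, three sites with distinct attack rates in interval 1 identify the effect. Heterogeneity between individuals and immunity from undetected infections are left unrestricted. For interval $k$, exactly $2^k-1$ sites are needed at almost all parameter values. Finally, we let the risks at each site carry an unknown factor, such as a reporting probability. At almost all parameter values, two intervals then fail to identify the effect in interval 2, but ten sites and a third interval identify it.

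## 1. Introduction

Differences between trial sites are treated in two ways in studies of vaccine waning. The first treats them as a nuisance: each site receives its own baseline hazard, and a common efficacy curve is fitted (He et al., 2026). This does not remove depletion of susceptible individuals within sites. The second treats them as a phenomenon to explain. Models with heterogeneous risk predict that efficacy appears lower where transmission is more intense (White et al., 2010; Margheri et al., 2017), and Gomes et al. (2014) proposed fitting such models across a range of exposure intensities.

Janvin and Stensrud (2025), henceforth JS, defined waning through the *challenge effect*, building on Stensrud and Smith (2023). This is the efficacy that would be seen if participants were isolated after vaccination and then exposed in a controlled way. JS derived sharp bounds for it, assuming that isolation has a limited effect on later risk. They also remarked that the challenge effect does not depend on the prevalence of infection, whereas the observed efficacy can.

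Later work has taken other routes. Perényi et al. (2025) test whether any individual's response to exposure changes over time, and narrow the bounds using external knowledge about exposure. Ashby et al. (2025) identify a related estimand from infections that the vaccine does not target. Zhao and Cheung (2026) separate waning from natural immunity using recorded reinfections and a gamma frailty. Musta and Mooij (2025) show that one pair of survival curves cannot establish individual-level waning without strong assumptions.

In this work, we ask what the remark of JS implies for a trial with several sites. We use only the site, the treatment arm and the interval of the first event. We show that the challenge effect in interval 2 must be found by extrapolating from the sites, and we determine how many sites make the extrapolation exact when they differ only in prevalence. The point identification results add assumptions that link the sites, and drop the restriction on isolation that the bounds of JS require.

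Separating time effects from selection by comparing groups goes back to Elbers and Ridder (1982); see also Brinch (2007). There, the variation comes from observed covariates and the unobserved heterogeneity is fixed over time. Here, the prevalence curves are unobserved and need not be proportional, and risk may depend arbitrarily on an unobserved history of exposures. Variation between sites has also been used to identify principal stratum effects (Jiang et al., 2016; Trangucci et al., 2022). Vaccinating before the season begins (Lipsitch et al., 2019) corresponds to a site with zero initial prevalence, which we do not require.

### 1.1. Motivating example: malaria and COVID-19 vaccines

The phase 3 trial of the RTS,S/AS01 malaria vaccine had 11 sites with very different transmission intensities (RTS,S Clinical Trials Partnership, 2015). The BNT162b2 trial analyzed by JS had 152 sites. In an earlier trial of RTS,S/AS01, the estimated efficacy became negative in the fifth year among children with above-average exposure (Olotu et al., 2016). Such a pattern can reflect waning, depletion, natural immunity in the control arm, or all three. The last two are driven by exposure, while waning also occurs without it. Can a comparison of sites therefore isolate the waning?

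## 2. Observed data structure

Participants at sites $S\in\{1,\dots,n\}$ are randomized to vaccine ($A=1$) or placebo ($A=0$) and followed over intervals $k=1,\dots,K$. Let $\Delta Y_k$ indicate that the first event occurs in interval $k$. The outcome distribution is given by the incidences

$$p^s_{k,a}=E[\Delta Y_k\mid A=a,S=s],$$

which we assume are positive. They are not conditioned on survival. We write

$$x_s=p^s_{1,0},\qquad f_s=p^s_{2,1}/p^s_{2,0}$$

for the placebo attack rate in interval 1 and the incidence ratio in interval 2. We call $1-f_s$ the site-specific efficacy.

All statements may be read within a level of baseline covariates. We assume no interference between participants and no loss to follow-up. An overbar denotes a history, as in $\bar e_k=(e_1,\dots,e_k)$.

## 3. Questions and estimands of interest

Let $\Delta Y_k^{a,\bar e_k}$ be the outcome under treatment $a$ and controlled exposures $\bar e_k\in\{0,1\}^k$. Here $e_j=0$ denotes isolation and $e_j=1$ denotes challenge. The challenge effect at site $s$ is

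$$\mathrm{VE}_k^{\mathrm{challenge}}=1-\theta_k,\qquad 
\theta_k=\frac{E[\Delta Y_k^{a=1,\bar e_{k-1}=\bar 0,e_k=1}\mid S=s]}{E[\Delta Y_k^{a=0,\bar e_{k-1}=\bar 0,e_k=1}\mid S=s]}.$$

Under our assumptions it does not depend on $s$. The vaccine wanes from interval 1 to interval 2 if $\theta_2>\theta_1$. We say that $\theta_k$ is *identified* at a law if every law that satisfies the stated assumptions and has the same incidences also has the same $\theta_k$.

### 3.1. Exposure histories

Let $E_k^{\bar e_{k-1}}\in\{0,1\}$ be the exposure that a participant would meet in interval $k$ if still event-free after the history $\bar e_{k-1}$. It carries no index $a$ because the trial is blinded. Define the unmeasured exposures recursively by $E_k=E_k^{\bar E_{k-1}}$. Their values after the event play no role.

**Assumption 1 (Consistency and exposure necessity).** $\Delta Y_k=\Delta Y_k^{A,\bar E_k}$. Moreover, $\Delta Y_k^{a,\bar e_k}=0$ if $e_k=0$, and $\sum_k\Delta Y_k^{a,\bar e_k}\le1$.

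As in JS, this treats exposure during an interval as having a single version.

**Assumption 2 (Exchangeability).** For all $a$ and $\bar e_K$, the treatment $A$, the vector $(E_k^{\bar e_{k-1}})_{k\le K}$ and the vector $(\Delta Y_k^{a,\bar e_k})_{k\le K}$ are mutually independent given $S$.

Assumption 2 covers all exposure histories, so it is stronger than the exchangeability assumption of JS. It holds in their Figure 1, read as a structural equation model with independent errors. That graph allows unmeasured causes of repeated exposure and, separately, unmeasured causes of susceptibility. The assumption still holds after adding the arrows $E_1\to\Delta Y_2$ and $E_1\to E_2$. These represent immunity from undetected infection and behavioral responses to exposure.

**Assumption 3 (Site invariance).** The risks

$$r_{k,a}(\bar e_{k-1})=E[\Delta Y_k^{a,\bar e_{k-1},e_k=1}\mid S=s]$$

do not depend on $s$, and $r_{k,a}(\bar 0)>0$.

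In other words, a challenge trial would give the same result at every site. This can fail if different strains circulate at different sites. Under Assumptions 1–3, $\theta_1=p^s_{1,1}/p^s_{1,0}$ for every $s$, which provides a first check. We weaken Assumption 3 in Section 4.4.

## 4. Identification

### 4.1. Identification assumptions

Let $m_a^s=P(E_2^{e_1=0}=1\mid S=s)\,r_{2,a}(0)$ be the risk in interval 2 of a participant who is isolated in interval 1 and then returns to the community. The bounds of JS rest on the following condition, which we use only in Theorem 1(ii).

**Assumption 4 (Exposure effect restriction).** $p^s_{2,a}\le m_a^s\le p^s_{1,a}+p^s_{2,a}$ for all $a$ and $s$.

Our point identification results use a condition on how sites differ instead.

**Assumption 5 (Sites differ only in prevalence).** There are an unmeasured variable $U$ with the same law at all sites, functions $c_k$ with values in $[0,1]$, and unknown numbers $\alpha_k^s\in(0,1]$ with the following property. For every $\bar e_K$, the variables $E_k^{\bar e_{k-1}}$ are independent given $(U,S)$, and

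$$P(E_k^{\bar e_{k-1}}=1\mid U,S=s)=\alpha_k^s\,c_k(\bar e_{k-1},U).$$

Furthermore, $E[c_k(\bar 0,U)]>0$.

A participant makes a contact with probability $c_k$, and the contact is infectious with probability $\alpha_k^s$. Products of this kind are standard in infectious disease models (Tsiatis and Davidian, 2022). We call the law of $U$ together with the functions $c_k$ the *contact law*. It is unknown, and it allows contacts to vary between individuals, over time and with past exposure. The substantive restriction is that sites share it, up to factors that can be absorbed into $\alpha_k^s$.

### 4.2. Identification results

Our first result places no restriction on how exposure differs between sites. Let $f_{\min}$ and $f_{\max}$ be the extremes of the $f_s$, and define

$$\underline\theta=\max_s\frac{p^s_{2,1}}{p^s_{1,0}+p^s_{2,0}},\qquad
\overline\theta=\min_s\frac{p^s_{1,1}+p^s_{2,1}}{p^s_{2,0}},\qquad
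F_a=\max_s\,(p^s_{1,a}+p^s_{2,a}).$$

The interval $[\underline\theta,\overline\theta]$ is the intersection over sites of the bounds of JS.

**Theorem 1.** Suppose that Assumptions 1–3 hold.

(i) Either $\theta_2\le f_{\min}$ or $\theta_2\ge f_{\max}$.

(ii) If Assumption 4 also holds, then

$$\theta_2\in[\underline\theta,f_{\min}]\cup[f_{\max},\overline\theta],\tag{1}$$

where an interval with reversed endpoints is empty. For $K=2$, the set (1) is sharp whenever

$$(\theta_1+f_{\min})F_0\le1\quad\text{and}\quad(1/\theta_1+1/f_{\max})F_1\le1.\tag{2}$$

The results of this subsection are proved in Appendix B. Condition (2) asks that incidence be low enough.

Part (i) holds because the cases in interval 2 are of two kinds: those who were also exposed in interval 1, and those who were not. The ratio between arms is $\theta_2$ for the second kind. Sites mix the two kinds in different proportions, so their biases differ in size but never have opposite signs. Consequently, if the site-specific efficacies are not all equal, *no average of them with positive weights equals the challenge effect*. This includes the efficacy computed from the pooled incidence ratio.

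Partial knowledge of the mixing proportions selects one side and limits the distance to it. Let $z_s=P(E_1=1\mid E_2=1,S=s)$.

**Proposition 1.** Suppose that Assumptions 1–3 hold, that $r_{2,a}(1)\le r_{2,a}(0)$ for both $a$, and that $z_1\le\gamma z_2$ for some $\gamma\in[0,1)$. Then

$$\frac{1-\gamma}{1/f_1-\gamma/f_2}\le\theta_2\le f_1\quad\text{if }f_1\le f_2,\qquad\quad
f_1\le\theta_2\le\frac{f_1-\gamma f_2}{1-\gamma}\quad\text{if }f_1\ge f_2 .$$

These bounds collapse to a point when the two sites agree. Under Assumption 5, if $c_2$ does not depend on $e_1$, then $z_s$ is proportional to $x_s$. For $x_1<x_2$ one may then take $\gamma=x_1/x_2$, and larger values of $\gamma$ give a sensitivity analysis.

A third site gives point identification.

**Theorem 2.** Suppose that Assumptions 1–3 and 5 hold, and that $x_1,x_2,x_3$ are distinct. Then $\theta_2$ is identified. If $f_1=f_2=f_3$, it equals their common value. Otherwise it is the first coordinate of the unique solution $(\theta_2,b_0,b_1)$ of the linear system

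$$\theta_2+b_0\,x_sf_s-b_1\,x_s=f_s,\qquad s=1,2,3.\tag{3}$$

In the latter case, the risks after isolation are also identified, by $m_0^s=p^s_{2,0}/(1-b_0x_s)$ and $m_1^s=\theta_2m_0^s$.

Equation (3) says that the sites lie on the curve $f=(\theta_2-b_1x)/(1-b_0x)$. The challenge effect is read off at attack rate zero. The form of the curve is a consequence of the assumptions, whatever the distributions of contact and susceptibility. A fourth site must lie on the same curve, so the model can be falsified. When the $f_s$ differ, Assumption 4 also becomes testable.

### 4.3. Later time intervals

Let $\mathcal R$ be the open set of arrays $r=(r_{k,a}(\bar e_{k-1}))$ with positive entries such that $\sum_ke_k\,r_{k,a}(\bar e_{k-1})<1$ for all $a$ and $\bar e_K$. Call a contact law *full* if every exposure history has positive probability when the prevalences lie in $(0,1)$. "Almost all" refers to Lebesgue measure. In the next two theorems, the true contact law is fixed but is not known to the investigator.

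**Theorem 3.** Suppose that Assumptions 1–3 and 5 hold, and let $2\le k\le K$.

(i) Fix a full contact law. For almost all $r\in\mathcal R$ and prevalences in $(0,1)$, $\theta_k$ is identified if and only if $n\ge2^k-1$.

(ii) Fix any contact law and any $r$. If $n\ge3\cdot2^{k-1}$, then $\theta_k$ is identified for almost all prevalences in $(0,1)$.

(iii) Fix any contact law and any $r$. Suppose that the curves $(\alpha_1^s,\dots,\alpha_k^s)$ are known to lie in a given $q$-dimensional linear space $V$ that meets $(0,1)^k$. If $n>(k+1)\binom{k+q-1}{q}$, then $\theta_k$ is identified for almost all curves in $V\cap(0,1)^k$.

The proof is in Appendix C. Thus intervals 2, 3 and 4 typically require 3, 7 and 15 sites, and follow-up beyond interval $k$ does not lower the number. Part (ii) covers the special risk arrays that (i) may exclude, such as those with no waning.

Part (iii) replaces exponential growth in $k$ by polynomial growth, for fixed $q$. It also offers a way to allow repeated exposures: two long periods, each with constant prevalence, can be divided into short intervals with $q=2$.

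### 4.4. Site-specific immunity and reporting

Sites may differ in the proportion of participants who are fully immune, or in the proportion of events that are reported. The next assumption replaces Assumption 3 and allows for both, provided these proportions do not depend on arm, interval or exposure history.

**Assumption 6 (Site invariance up to a factor).** For unknown $\rho_s\in(0,1]$,

$$E[\Delta Y_k^{a,\bar e_{k-1},e_k=1}\mid S=s]=\rho_s\,r_{k,a}(\bar e_{k-1}),\qquad r_{k,a}(\bar 0)>0.$$

The factor cancels from $\theta_k$. However, a low attack rate no longer indicates low prevalence, so the extrapolation in Theorem 2 fails.

**Theorem 4.** Suppose that Assumptions 1, 2, 5 and 6 hold, and fix a full contact law. The following statements hold for almost all $r\in\mathcal R$, prevalences in $(0,1)$ and factors in $(0,1)$.

(i) If $K=2$, then $\theta_2$ is not identified, whatever the number of sites.

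(ii) If $K\ge3$ and $n\ge10$, then both $\theta_2$ and $\theta_3$ are identified.

The proof is in Appendix D. Here events that occur *after* interval 2 determine the challenge effect in interval 2, whereas the bounds of JS use only events up to the interval in question. We do not claim that ten sites are necessary.

## 5. Estimation

We return to the setting of Theorem 2. Substituting sample proportions into (3) has two weaknesses. The system is singular when the $f_s$ agree, and small sites give poor estimates of $x_s$. The following estimator avoids both.

Suppose that each site has $N\ge4$ participants per arm, all independent. Let $C^s_{k,a}$ be the case counts, and write $(c)_j=c(c-1)\cdots(c-j+1)$ with $(c)_0=1$. For $j=0,\dots,3$, define

$$\widehat\mu_{1,j}=\frac1n\sum_s\frac{C^s_{2,1}\,(C^s_{1,0})_j}{N\,(N)_j},\qquad
\widehat\mu_{0,j}=\frac1n\sum_s\frac{C^s_{2,0}\,(C^s_{1,0})_j}{(N)_{j+1}}.$$

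For $\eta=(t,t_0,t_1)$ and $j=0,1,2$, let

$$\widehat g_j(\eta)=\widehat\mu_{1,j}-t_0\,\widehat\mu_{1,j+1}-t\,\widehat\mu_{0,j}+t_1\,\widehat\mu_{0,j+1}.$$

Let $\widehat\theta_2$ be the first coordinate of a minimizer of $\sum_j\widehat g_j(\eta)^2$ over $[-B,B]^3$. This is a least squares problem with three variables.

**Proposition 2.** Suppose that Assumptions 1–3 and 5 hold and that the $x_s$ take at least three values. Suppose also that $[-B,B]^3$ contains a vector $(\theta_2,b_0,b_1)$ satisfying (3) at every site. Let $\lambda>0$ be the smallest eigenvalue of $M=\big(n^{-1}\sum_sm_0^sx_s^{i+j}\big)_{i,j=0}^2$. For $\delta\in(0,1)$, with probability at least $1-\delta$,

$$|\widehat\theta_2-\theta_2|\le\frac{10(1+3B)}{\lambda}\sqrt{\frac{\log(16/\delta)}{nN}}.$$

The proof is in Appendix E. For fixed $B$ and $\lambda$, the error has the parametric rate in the total sample size. This holds for three large sites and for many sites of eight participants. The constant is crude, and $\lambda$ is small when the attack rates are low or similar.

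## 6. Example: a trial with three sites

Consider a hypothetical trial in which 20% of participants make a contact in each interval and the others make none. Exposure always infects a placebo recipient. It infects an event-free vaccine recipient with probability 0.3 in interval 1 and 0.4 in interval 2. The challenge effect therefore falls from 0.70 to 0.60, and Assumptions 1–5 hold. The exact incidences are as follows.

| Site | $\alpha_1^s=\alpha_2^s$ | $p^s_{1,0}$ | $p^s_{1,1}$ | $p^s_{2,0}$ | $p^s_{2,1}$ | $1-f_s$ |
|---|---|---|---|---|---|---|
| 1 | 0.2 | 0.04 | 0.012 | 0.032 | 0.01504 | 0.53 |
| 2 | 0.5 | 0.10 | 0.030 | 0.050 | 0.03400 | 0.32 |
| 3 | 0.8 | 0.16 | 0.048 | 0.032 | 0.04864 | −0.52 |

With sites of equal size, the methods give these values for $\mathrm{VE}_2^{\mathrm{challenge}}$.

| Method | Result |
|---|---|
| Bounds of JS, pooled data | $[-0.646,\ 0.764]$ |
| Bounds of JS, intersected over sites | $[0.155,\ 0.747]$ |
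| Theorem 1, sites 1 and 2 | $[0.155,\ 0.320]\cup[0.530,\ 0.773]$ |
| Theorem 1, all sites | $[0.530,\ 0.747]$ |
| Proposition 1, sites 1 and 2, $\gamma=0.4$ | $[0.530,\ 0.610]$ |
| Theorem 2 | $0.600$ |

Condition (2) holds, so the third row shows that the identified set can be disconnected. The first four rows all contain 0.70 and are compatible with no waning. Proposition 1 excludes this value, and continues to do so up to $\gamma=0.64$. The solution of (3) is $(\theta_2,b_0,b_1)=(0.4,\,5,\,0.6)$.

Extrapolation costs precision. By the delta method, the plug-in solution of (3) has a standard error of about $6.9/\sqrt N$ for $\theta_2$, compared with $4.6/\sqrt N$ for $f_1$. Detecting waning as small as in this example would require a very large trial.

## 7. Discussion

Under site invariance, disagreement between sites in interval 2 carries information about the bias from earlier exposure. Averaging over sites discards this information. When sites differ only in prevalence, it is enough to remove the bias, whether the bias comes from depletion or from natural immunity. The analysis needs only case counts and numbers randomized by site, arm and interval, which trials could routinely publish.

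The assumptions linking the sites are substantive, and we have not applied the methods to trial data. In particular, a single version of exposure is less plausible for long intervals at sites with intense transmission. Theorems 1 and 2 rely on it. Theorem 3(iii) relaxes it for identification, but we provide no estimator for that setting. Finally, the challenge effect is a population average, and identifying it does not determine how protection changes in each individual (Musta and Mooij, 2025).

## Appendix A. Representation of the observed incidences

Summing over exposure histories and using Assumptions 1–3 gives

$$p^s_{k,a}=\sum_{\bar e_{k-1}}P(\bar E_{k-1}=\bar e_{k-1},E_k=1\mid S=s)\;r_{k,a}(\bar e_{k-1}).\tag{4}$$

Conversely, take any non-negative array $r$ with $\sum_ke_kr_{k,a}(\bar e_{k-1})\le1$ for all $a$ and $\bar e_K$. Let $U_Y$ be uniform on $(0,1)$ and independent of site, treatment and exposures, and set

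$$\Delta Y_k^{a,\bar e_k}=I\Big\{\sum_{j<k}e_jr_{j,a}(\bar e_{j-1})<U_Y\le\sum_{j\le k}e_jr_{j,a}(\bar e_{j-1})\Big\}.$$

These counterfactuals have risks $r$. To construct a law, it is therefore enough to specify such an array and the distribution of exposures.

Let $\mathcal M_j$ be the $2^j$-dimensional space of polynomials in $\alpha_1,\dots,\alpha_j$ of degree at most one in each variable. Write $\alpha^s$ for the prevalence curve at site $s$. Under Assumption 5, (4) becomes

$$p^s_{k,a}=\alpha_k^s\,H_{k,a}(\alpha^s),\qquad H_{k,a}=\sum_{\bar e_{k-1}}r_{k,a}(\bar e_{k-1})\,\pi_{\bar e_{k-1}}\in\mathcal M_{k-1},\tag{5}$$

where, with $c_j=c_j(\bar e_{j-1},U)$,

$$\pi_{\bar e_{k-1}}(\alpha)=E\Big[c_k\prod_{j<k}(\alpha_jc_j)^{e_j}(1-\alpha_jc_j)^{1-e_j}\Big].$$

Only the history $\bar 0$ contributes at $\alpha=0$. Hence

$$H_{k,a}(0)=E[c_k(\bar 0,U)]\,r_{k,a}(\bar 0)>0,\qquad\theta_k=H_{k,1}(0)/H_{k,0}(0).\tag{6}$$

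**Lemma 1.** For a full contact law, the linear map $r_{k,a}\mapsto H_{k,a}$ is a bijection onto $\mathcal M_{k-1}$.

*Proof.* Every monomial of $\pi_{\bar e_{k-1}}$ is divisible by $\prod_{j<k}\alpha_j^{e_j}$. The coefficient of that monomial is $E[c_k\prod_{j<k}c_j^{e_j}]$, which is positive by fullness. The map is thus triangular with a non-zero diagonal. ∎

For a full contact law, a property of almost all polynomials $H$ therefore holds for almost all $r$. Moreover, if $r\in\mathcal R$, every small perturbation of $H$ comes from another array in $\mathcal R$.

## Appendix B. Identification with two time intervals

### B.1. Proof of Theorem 1

By (4) and $r_{2,1}(0)=\theta_2r_{2,0}(0)$,

$$p^s_{2,1}-\theta_2\,p^s_{2,0}=P(E_1=E_2=1\mid S=s)\,\{r_{2,1}(1)-\theta_2\,r_{2,0}(1)\}.$$

The expression in braces does not depend on $s$. So $f_s-\theta_2$ is non-negative at all sites or non-positive at all sites, which proves (i). Since $\theta_2=m_1^s/m_0^s$, Assumption 4 gives $\underline\theta\le\theta_2\le\overline\theta$, and (1) follows.

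For sharpness, take $t\in[\underline\theta,f_{\min}]$ and put

$$\omega_s=\frac{p^s_{2,1}-t\,p^s_{2,0}}{t\,x_s}.$$

Then $\omega_s\ge0$ because $t\le f_s$, and $\omega_s\le1$ because $t\ge\underline\theta$.

Let $E_2^{e_1}$ not depend on $e_1$. At site $s$, give $(E_1,E_2)$ the values $(1,1)$, $(1,0)$ and $(0,1)$ with probabilities

$$\omega_sx_s/F_0,\qquad(1-\omega_s)x_s/F_0,\qquad p^s_{2,0}/F_0.$$

Their sum is at most one, and $(0,0)$ receives the remainder. Choose the risks

$$r_{1,0}=r_{2,0}(0)=F_0,\quad r_{2,0}(1)=0,\qquad r_{1,1}=\theta_1F_0,\quad r_{2,1}(0)=r_{2,1}(1)=tF_0.$$

The array satisfies the condition of Appendix A, because $F_0\le1$ and $(\theta_1+t)F_0\le1$ by (2).

By (4), the placebo incidences under this law are $x_s$ and $p^s_{2,0}$. The vaccine incidences are $\theta_1x_s=p^s_{1,1}$ and $t(p^s_{2,0}+\omega_sx_s)=p^s_{2,1}$. Assumption 4 holds, since $m_0^s=p^s_{2,0}+\omega_sx_s$ and $m_1^s=p^s_{2,1}$. Finally, $\theta_2=t$.

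Interchanging the arms inverts all ratios. The same construction then attains every point of $[f_{\max},\overline\theta]$, using the second inequality in (2). ∎

### B.2. Proof of Proposition 1

Let $\beta_a=1-r_{2,a}(1)/r_{2,a}(0)\in[0,1]$. By (4),

$$p^s_{2,a}=P(E_2=1\mid S=s)\,r_{2,a}(0)\,(1-\beta_az_s).$$

Thus $1-\beta_az_s>0$, and

$$\theta_2-f_s=\theta_2(\beta_1-\beta_0)\,\frac{z_s}{1-\beta_0z_s}.$$

Because $z_1\le\gamma z_2$ and $\beta_0\ge0$, the last fraction at site 1 is at most $\gamma$ times its value at site 2. Hence $\theta_2-f_1=t(\theta_2-f_2)$ for some $t\in[0,\gamma]$, that is, $\theta_2=(f_1-tf_2)/(1-t)$. If $f_1\ge f_2$, this is non-decreasing in $t$, which gives the second pair of bounds. Interchanging the arms gives the first pair. ∎

### B.3. Proof of Theorem 2

By (5), $x_s=\alpha_1^sH_{1,0}$, where $H_{1,0}$ is a positive constant. The polynomials $H_{2,a}$ are affine in $\alpha_1$, and $m_a^s=\alpha_2^sH_{2,a}(0)$. By (6), there are therefore constants $b_0,b_1$ such that

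$$p^s_{2,0}=m_0^s(1-b_0x_s),\qquad p^s_{2,1}=m_0^s(\theta_2-b_1x_s)\tag{7}$$

at every site. This gives (3) and the formulas for $m_a^s$.

If $f_1=f_2=f_3=f$, the affine function $\theta_2-b_1x-f(1-b_0x)$ has three roots. It is thus zero, and $\theta_2=f$.

Otherwise, let $(d,d_0,d_1)$ solve the homogeneous version of (3). Multiplying by $1-b_0x_s$ shows that

$$(d-d_1x)(1-b_0x)+d_0\,x(\theta_2-b_1x)$$

vanishes at $x_1,x_2,x_3$. It has degree at most two, so it vanishes identically. Setting $x=0$ gives $d=0$. The homogeneous equations then read $d_0f_s=d_1$. Since the $f_s$ are not all equal, $d_0=d_1=0$. ∎

## Appendix C. Extension to multiple time intervals

Part (b) of the next lemma is a dimension count of the kind used by Sontag (2002).

**Lemma 2.**

(a) Let $W$ be a $d$-dimensional space of polynomials on $\mathbb R^q$. For almost all $(\xi^1,\dots,\xi^n)\in(\mathbb R^q)^n$, the evaluation map $W\to\mathbb R^n$ has rank $\min(n,d)$.

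(b) Let $\Psi_\tau(\xi)$ be a polynomial in $(\tau,\xi)$, where $\xi\in\mathbb R^q$ and $\tau$ ranges over a semialgebraic set of dimension $d<n$. For almost all $(\xi^1,\dots,\xi^n)$, every $\Psi_\tau$ that vanishes at these $n$ points vanishes identically.

*Proof.* (a) Choose points one at a time. As long as a non-zero member of $W$ vanishes at the points chosen so far, choose the next point where it does not vanish. This attains rank $\min(n,d)$. Some minor of that order is therefore a non-zero polynomial in the points, and its zero set is null.

(b) We use two facts about semialgebraic sets (van den Dries, 1998, Chapter 4). A set whose fibers over a $d$-dimensional base have dimension at most $e$ has dimension at most $d+e$. Projection does not increase dimension.

Consider the set of $(\tau,\xi^1,\dots,\xi^n)$ with $\Psi_\tau\not\equiv0$ and $\Psi_\tau(\xi^s)=0$ for all $s$. It is semialgebraic, and its fibers over $\tau$ have dimension at most $n(q-1)$. Its projection onto the points has dimension at most $d+n(q-1)<nq$, and is thus null. ∎

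Below, primes refer to a competing law with the same incidences. We fix $r$ outside a null set and then the site parameters outside a null set. The exceptional sets are semialgebraic, so Fubini's theorem gives the joint statements.

### C.1. Sufficiency in Theorem 3(i)

For $2\le j\le k$, define a linear map on $\mathcal M_{j-1}\times\mathcal M_{j-1}$ by

$$\Phi_j(G_0,G_1)=G_1H_{j,0}-G_0H_{j,1},$$

and let $W_j$ be its image. The kernel contains $(H_{j,0},H_{j,1})$.

For the particular choice $H_{j,0}=1$ and $H_{j,1}=\alpha_1\cdots\alpha_{j-1}$, the kernel is one-dimensional. Indeed, $G_0\,\alpha_1\cdots\alpha_{j-1}\in\mathcal M_{j-1}$ forces $G_0$ to be constant. Some minor of $\Phi_j$ of order $2^j-1$ is therefore a non-zero polynomial in the coefficients of $H$. By Lemma 1, for almost all $r$,

$$\ker\Phi_j=\operatorname{span}\{(H_{j,0},H_{j,1})\},\qquad\dim W_j=2^j-1.\tag{8}$$

Let $n\ge2^k-1$. By Lemma 2(a), for almost all prevalences, no non-zero member of any $W_j$ vanishes at all sites.

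We show by induction on $j\le k$ that $\alpha_j'^s=\kappa_j\alpha_j^s$ for a constant $\kappa_j>0$. For $j=1$, this follows from (5). Suppose it holds for all $i<j$, and put

$$G_a(\alpha)=H'_{j,a}(\kappa_1\alpha_1,\dots,\kappa_{j-1}\alpha_{j-1}).$$

Equality of the incidences gives $\alpha_j'^sG_a(\alpha^s)=\alpha_j^sH_{j,a}(\alpha^s)$ for both arms. Hence $\Phi_j(G_0,G_1)$ vanishes at all sites, and so it is zero. By (8), $G_a=H_{j,a}/\kappa_j$ for a constant $\kappa_j$, which is positive by (6). It follows that $\alpha_j'^s=\kappa_j\alpha_j^s$, completing the induction.

For $j=k$, evaluating $G_a=H_{k,a}/\kappa_k$ at zero gives $\theta_k'=\theta_k$. ∎

### C.2. Necessity in Theorem 3(i)

Suppose that (8) holds and $n\le2^k-2$. The space $W_k$ contains $H_{k,0}=\Phi_k(0,1)$, which is non-zero at the origin. Its subspace $W_k^0$ of polynomials vanishing at the origin therefore has dimension $2^k-2\ge n$.

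By Lemma 2(a), for almost all prevalences, some member of $W_k^0$ agrees with $H_{k,0}$ at every site. Subtracting it from $H_{k,0}$ gives a polynomial $\Phi_k(G_0,G_1)$ that vanishes at all sites but not at the origin.

Set $H^\varepsilon_{k,a}=H_{k,a}+\varepsilon G_a$. Then

$$H^\varepsilon_{k,1}H_{k,0}-H^\varepsilon_{k,0}H_{k,1}=\varepsilon\,\Phi_k(G_0,G_1).$$

For small $\varepsilon\ne0$, the ratio $H^\varepsilon_{k,1}/H^\varepsilon_{k,0}$ is thus unchanged at the sites and changed at the origin. Replace $\alpha_k^s$ by $p^s_{k,0}/H^\varepsilon_{k,0}(\alpha^s)$, keep the other prevalences, and call the new curve $\alpha^{s,\varepsilon}$. With $H_{j,a}$ unchanged for $j<k$, all incidences through interval $k$ are preserved.

For $j>k$, we have $\dim\mathcal M_{j-1}>n$. By Lemma 2(a), we may assume that evaluation at the curves $\alpha^s$ is invertible on some $n$-dimensional subspace of $\mathcal M_{j-1}$. For small $\varepsilon$, evaluation at the curves $\alpha^{s,\varepsilon}$ is also invertible on that subspace, with bounded inverse. Adding a correction from this subspace gives $H^\varepsilon_{j,a}$ with

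$$H^\varepsilon_{j,a}(\alpha^{s,\varepsilon})=H_{j,a}(\alpha^s)\quad\text{for all }s,\qquad H^\varepsilon_{j,a}\to H_{j,a}\quad\text{as }\varepsilon\to0.$$

The later incidences are then preserved too.

For small $\varepsilon$, the new prevalences lie in $(0,1)$, and by Lemma 1 the new polynomials come from an array in $\mathcal R$. This law has the same incidences and, by (6), a different $\theta_k$. ∎

### C.3. Proof of Theorem 3(ii) and (iii)

Let $\tau$ collect the coefficients of $H'_{1,0},\dots,H'_{k,0}$ and $H'_{k,1}$. There are $3\cdot2^{k-1}-1$ of them. Define recursively, for $j\le k$,

$$P_j=\alpha_jH_{j,0}(\alpha)\prod_{i<j}D_i,\qquad
D_j=H'_{j,0}\Big(\frac{P_1}{D_1},\dots,\frac{P_{j-1}}{D_{j-1}}\Big)\prod_{i<j}D_i .$$

Define $D^*$ in the same way as $D_k$, with $H'_{k,1}$ in place of $H'_{k,0}$. The denominators cancel, because each $H'_{j,a}$ has degree at most one in each variable. Hence

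$$\Psi_\tau=D^*H_{k,0}-D_kH_{k,1}$$

is a polynomial in $(\tau,\alpha)$.

Suppose that $\tau$ comes from a competing law. Induction using (5) shows that, at $\alpha^s$, we have $D_j>0$ and $P_j/D_j=\alpha_j'^s$. The two laws have the same incidence ratio in interval $k$, so $\Psi_\tau(\alpha^s)=0$ for all $s$. If $n\ge3\cdot2^{k-1}$, Lemma 2(b) gives $\Psi_\tau\equiv0$, outside a null set of prevalences that does not depend on $\tau$.

At $\alpha=0$, we have $P_j=0$ and $D_j>0$ by (6). So $\Psi_\tau(0)=0$ reads

$$H'_{k,1}(0)H_{k,0}(0)=H'_{k,0}(0)H_{k,1}(0),$$

that is, $\theta'_k=\theta_k$. This proves (ii).

For (iii), fix in each $\mathcal M_{j-1}$ a complement of the polynomials that vanish on $V$. Restriction to $V$ embeds this complement in the polynomials of degree at most $k-1$ in $q$ variables. Its dimension is therefore at most $\binom{k+q-1}{q}$.

Replace each $H'_{j,a}$ by its projection onto the complement. This changes neither its value at $0$ nor its values at the curves $\alpha'^s\in V$. Now $\tau$ ranges over a space of dimension at most $(k+1)\binom{k+q-1}{q}<n$, and the same argument applies to $\Psi_\tau$ restricted to $V$. ∎

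## Appendix D. Proof of Theorem 4

Under Assumption 6, (5) becomes $p^s_{k,a}=\rho_s\alpha_k^sH_{k,a}(\alpha^s)$, and (6) still holds. The construction in Appendix A applies at each site with the array $\rho_sr$. Write

$$H_{3,a}=h_{a0}+h_{a1}\alpha_1+h_{a2}\alpha_2+h_{a3}\alpha_1\alpha_2.$$

By Lemma 1, the following conditions hold for almost all $r$. Only the first is needed when $K=2$.

- (G1) $H_{2,0}$ and $H_{2,1}$ are not proportional.
- (G2) $h_{02}h_{13}\ne h_{12}h_{03}$.
- (G3) $h_{01}h_{02}\ne h_{00}h_{03}$.

Suppress the site index and put

$$(u,v,w)=(\rho\alpha_1,\ \rho\alpha_2,\ \rho\alpha_1\alpha_2).$$

This is a diffeomorphism of the positive orthant, with inverse $(\rho,\alpha_1,\alpha_2)=(uv/w,\ w/v,\ w/u)$. We have

$$p_{1,a}=H_{1,a}\,u,\qquad p_{2,a}=H_{2,a}(0)\,v+\{H_{2,a}(1)-H_{2,a}(0)\}\,w.\tag{9}$$

By (G1), the observed vector $\xi=(p_{1,0},p_{2,0},p_{2,1})$ is an invertible linear function of $(u,v,w)$. We therefore regard $u,v,w$ as linear forms in $\xi$. The form $u$ is a multiple of $p_{1,0}$. The forms $v$ and $w$ involve only $(p_{2,0},p_{2,1})$, and

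$$w=0\iff p_{2,1}=\theta_2\,p_{2,0}.\tag{10}$$

*Part (i).* Add a small constant to $H_{2,1}$, which changes $\theta_2$. The system (9) remains invertible. At each site, its solution for the observed incidences has the same $u$ and nearby $v,w$. The corresponding $(\rho,\alpha_1,\alpha_2)$ still lies in $(0,1)^3$. By Lemma 1, this defines a competing law with the same incidences.

*Part (ii).* Multiplying $H_{3,a}$ by $uv$ gives

$$\frac{p_{3,1}}{p_{3,0}}=\frac{Q_1(\xi)}{Q_0(\xi)},\qquad Q_a=h_{a0}\,uv+h_{a1}\,uw+h_{a2}\,vw+h_{a3}\,w^2.$$

In the coordinates $(u,v,w)$, the quadratic form $Q_0$ has determinant $h_{00}(h_{01}h_{02}-h_{00}h_{03})/4$. This is non-zero by (6) and (G3), so $Q_0$ is irreducible. By (G2), $Q_1$ is not a multiple of $Q_0$. The two forms are thus coprime.

By (G1), for almost all site parameters the $f_s$ are not all equal. Any competing law then also satisfies (G1), and so has its own forms $v',w',Q_0',Q_1'$. Its form $u'$ is proportional to $u$.

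Absorb scale factors into the eight coefficients of $(Q'_0,Q'_1)$, so that $u'=u$ and $v',w'$ have unit norm. Then scale the eight coefficients jointly to unit norm. The competing law now determines a point $\tau$ in the product of two circles and a seven-dimensional sphere, a set of dimension 9. The polynomial

$$\Psi_\tau=Q_1'Q_0-Q_0'Q_1$$

vanishes at the observed vector $\xi^s$ of every site.

The map from $(\rho,\alpha_1,\alpha_2)$ to $\xi$ is a diffeomorphism onto an open set, so null sets correspond under it. As $n\ge10$, Lemma 2(b) gives $\Psi_\tau\equiv0$ for almost all site parameters. Since $Q_0,Q_1$ are coprime and $Q_0'\neq0$, it follows that $Q'_a=\kappa Q_a$ for a constant $\kappa\ne0$.

On the plane $u=0$, we have $Q_a=w(h_{a2}v+h_{a3}w)$. By (G2), the common zeros of $Q_0$ and $Q_1$ in this plane are exactly the line $w=0$. Both $Q'_0$ and $Q'_1$ vanish on the line $u=w'=0$. The two lines must therefore coincide, and (10) gives $\theta_2'=\theta_2$.

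The planes $w=0$ and $w'=0$ now coincide as well. On this plane, $Q_1/Q_0=h_{10}/h_{00}=\theta_3$ and $Q_1'/Q_0'=\theta_3'$. Hence $\theta_3'=\theta_3$. ∎

## Appendix E. Proof of Proposition 2

The matrix $M$ is positive definite, because $m_0^s>0$ and no non-zero quadratic vanishes at three points.

*Concentration.* Let $\mu_{a,j}=n^{-1}\sum_sp^s_{2,a}x_s^j$. At one site, consider ordered tuples of $j+1$ distinct participants, with the first taken from arm $a$ and the others from the placebo arm. The summand of $\widehat\mu_{a,j}$ is the proportion of these tuples in which the first participant is a case in interval 2 and the others are cases in interval 1. Hence $E\widehat\mu_{a,j}=\mu_{a,j}$.

Changing the outcome of one placebo recipient changes $\widehat\mu_{0,j}$ by at most $4/(nN)$ and $\widehat\mu_{1,j}$ by at most $3/(nN)$. Changing that of one vaccine recipient affects only $\widehat\mu_{1,j}$, by at most $1/(nN)$. For each statistic, the squares of these bounds sum over participants to at most $\sigma^2=16/(nN)$.

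McDiarmid's (1989) inequality bounds the probability of a deviation from the mean larger than $\epsilon$ by $2\exp(-2\epsilon^2/\sigma^2)$. A union bound over the eight statistics shows that, with probability at least $1-\delta$,

$$\max_{a,j}|\widehat\mu_{a,j}-\mu_{a,j}|\le\epsilon:=\sqrt{8\log(16/\delta)/(nN)}.$$

Define $g$ like $\widehat g$, with $\mu$ in place of $\widehat\mu$. On this event, $\|\widehat g-g\|\le\sqrt3(1+3B)\epsilon$ throughout $[-B,B]^3$. By hypothesis, $g$ has a zero in this box. The minimizer $\widehat\eta$ of $\|\widehat g\|$ therefore satisfies

$$\|g(\widehat\eta)\|\le2\sqrt3\,(1+3B)\,\epsilon.$$

*From the residual to the error.* By (7), $g_j(\eta)=n^{-1}\sum_sm_0^sx_s^j\,T_\eta(x_s)$, where

$$T_\eta(x)=(\theta_2-b_1x)(1-t_0x)-(t-t_1x)(1-b_0x).$$

Thus $g(\eta)$ is $M$ times the coefficient vector of the quadratic $T_\eta$. The constant coefficient is $\theta_2-t$, so $|\theta_2-t|\le\|g(\eta)\|/\lambda$. This step does not require $b_0$ and $b_1$ to be identified. Taking $\eta=\widehat\eta$ and using $2\sqrt{24}<10$ completes the proof. ∎
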